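# When Can Weight Averaging Beat the Last Iterate in Private Convex Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the last iterate of differentially private SGD (DP-SGD) with its weight average (DP-SWA) for convex Lipschitz losses. At a constant learning rate, the standard guarantee for the last iterate is worse by a logarithmic factor. We show that the Gaussian privacy noise does not incur this factor. For unconstrained DP-SGD, on every instance and in every dimension, the expected excess risk of the last iterate is at most a universal constant times the regret bound of DP-SWA, plus a discretization term that vanishes with more steps at fixed privacy. We bound this regret from both sides by the wideness of the minimum along random directions. Given enough steps, the last iterate therefore attains the minimax empirical and population rates without averaging or learning rate decay. Averaging can still outperform its own regret bound. On a smooth, high-dimensional convex problem, DP-SWA has zero excess population risk with high probability. With constant probability, any equally private full-batch run of subexponential length, with learning rates at most the inverse smoothness, suffers the worst-case privacy cost at all of its iterates.

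## 1 Introduction

Averaging the weights visited by DP-SGD (Abadi et al., 2016) costs no additional privacy and often improves accuracy (De et al., 2022; Shejwalkar et al., 2022). Indri et al. (2023) studied this procedure under the name DP-SWA, after the stochastic weight averaging of Izmailov et al. (2018). They related its success to the wideness of solutions along random rays. For general convex losses, the theoretical case for averaging rests on two upper bounds: the one for the last iterate contains a logarithm (Shamir & Zhang, 2013; Bassily et al., 2014), and the one for a suffix average does not (Shejwalkar et al., 2022). Indri et al. point out that this leaves open whether the last iterate can match the average.

Non-private results suggest that it cannot. A logarithmic loss is necessary for the standard learning rates (Harvey et al., 2019; Zamani & Glineur, 2023), and under general bounded noise a loss persists even in two dimensions (Beretta et al., 2026b). The known dimension-free remedies change the algorithm, by decaying the learning rate toward a fixed horizon (Jain et al., 2019; Defazio et al., 2023).

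We show that privacy noise behaves differently. For convex Lipschitz losses, we (i) prove that the last iterate of unconstrained DP-SGD with a constant learning rate obeys the regret bound of DP-SWA *on the same instance*, up to a universal constant and a discretization term; (ii) show that this bound is determined by the wideness of the minimum, and that wideness also controls the population risk; and (iii) deduce that the last iterate is minimax optimal for sufficiently long runs. The empirical rate extends to projected DP-SGD on well-rounded domains. For long runs, a regret analysis therefore cannot establish more than a constant-factor advantage for averaging. We then (iv) exhibit a convex problem on which averaging wins for another reason, by locating the center of a basin whose core no iterate enters.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbols $Z,Z_0,Z_1,\dots$ denote independent $\mathcal N(0,I_d)$ vectors.

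**Learning problem** The losses $\ell(\cdot\,;z):\mathbb R^d\to\mathbb R$ are convex and $G$-Lipschitz, but need not be smooth. We write $\nabla\ell$ for a fixed measurable choice of subgradient. Given a dataset $D=(z_1,\dots,z_n)$, the empirical risk is $f=\frac1n\sum_i\ell(\cdot\,;z_i)$. For i.i.d. data, the population risk is $F=\mathbb E\,\ell(\cdot\,;z)$. As in Theorem 1 of Indri et al. (2023), the clipping norm equals the gradient bound, so clipping is inactive.

**DP-SGD and DP-SWA** Algorithm 1 returns both outputs. The minibatch weights $\xi_t\in[0,\infty)^n$ are drawn afresh at each step, independently of the data and the noise. They satisfy $\mathbb E\xi_{t,i}=1/n$ and $\mathbb E(\sum_i\xi_{t,i})^4\le16$. This covers full batches, fixed-size batches, and Poisson sampling with expected batch size $L\ge1$. In particular, $\mathbb E[\|g_t\|^2\mid\theta_t]\le4G^2$.

> **Algorithm 1** DP-SGD and DP-SWA
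>
> **Input:** initial weights $\theta_0$, number of steps $T$, learning rate $\alpha>0$, noise scale $\sigma>0$
>
> **for** $t=0,\dots,T-1$ **do**
>
> $\quad g_t\leftarrow\sum_i\xi_{t,i}\nabla\ell(\theta_t;z_i)$
>
> $\quad\theta_{t+1}\leftarrow\theta_t-\alpha g_t+\alpha\sigma Z_t$
>
> **return** $\theta_T$ (DP-SGD) or $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$ (DP-SWA)

**Differential privacy** We call $s=\sigma/\sqrt T$ the *noise level*. For suitable universal constants $C_0,c_0$, the choice

$$s=\frac{C_0\,G\sqrt{\log(1/\delta)}}{n\epsilon}$$

makes the whole trajectory $(\epsilon,\delta)$-DP. This holds for full batches if $\epsilon\le1$ and $\delta\le1/2$, and for Poisson sampling if $\epsilon\le c_0(L/n)^2T$ (Abadi et al., 2016, Theorem 1).

Suppose a minimizer lies within distance $R$ of $\theta_0$. In the usual range of parameters, the minimax excess risk is of order $Rs\sqrt d$ for $f$, and $Rs\sqrt d+RG/\sqrt n$ for $F$ (Bassily et al., 2014; 2019; Steinke & Ullman, 2016; Liu & Lu, 2021).

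**Regret** Let $\theta^*$ minimize $f$ and let $R=\|\theta_0-\theta^*\|$. We measure regret uniformly over comparators:

$$\mathrm{Reg}_t=\mathbb E\sup_{u\in\mathbb R^d}\Big\{\sum_{i<t}\langle g_i,\theta_i-u\rangle-\frac{\|u-\theta_0\|^2}{2\alpha}\Big\},\qquad B=\frac1T\Big(\frac{R^2}{2\alpha}+\max_{0\le t\le T+1}\mathrm{Reg}_t\Big).$$

The gradient $g_T$ is drawn only for the analysis. Convexity and Jensen's inequality give the classical guarantee for averaging,

$$\mathbb Ef(\bar\theta_T)-f(\theta^*)\le B.$$

The quantity $B$ is computed from the actual run on the given instance. It can be far below its worst-case value.

## 3 Convergence of the last iterate for convex objective functions

In this section, we (i) compare the last iterate with $B$, (ii) relate $B$ to wideness, and (iii) derive the consequences for generalization and for constrained problems.

**From regret to the last iterate** Our main result is the following.

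**Theorem 1** *Let the losses be convex and $G$-Lipschitz, and let $\theta^*$ minimize $f$. For all $d,T\ge1$ and $\alpha,\sigma>0$, Algorithm 1 satisfies*

$$\mathbb Ef(\theta_T)-f(\theta^*)\;\lesssim\;B+\alpha G^2\log(2T).$$

The proof is in Appendix A. The last term does not involve the noise, and it is already necessary for noiseless subgradient descent (Zamani & Glineur, 2023). It tends to zero as $T$ grows with $\alpha T$ and $s$ fixed, which leaves privacy unchanged. In the bound of Shamir & Zhang (2013), the logarithm also multiplies $\alpha\sigma^2d=\alpha Ts^2d$, and additional steps do not reduce that term.

For constant learning rates, the logarithm has been removed in dimension one under i.i.d. additive noise (Beretta et al., 2026a), and for sampled convex losses with constants that depend on $d$ (arXiv:2612.11644). Optimal private rates are also known for Gibbs sampling and for continuous Langevin diffusion (Gopi et al., 2022; Ganesh et al., 2023). Theorem 1 concerns the discrete algorithm, has a universal constant, and holds instance by instance.

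The proof combines the Wasserstein analysis of Langevin steps by Durmus et al. (2019) with the use of earlier iterates as comparators (Shamir & Zhang, 2013) on dyadic blocks (Jain et al., 2019). The additional idea is to measure entropy relative to the accumulated noise and to dilate each comparator at the rate at which this noise spreads. Directions in which the weights diffuse freely then cost nothing, and the cost of dilation is charged to the regret.

**Wideness** Define the *sharpness* of $f$ at $\theta^*$ and scale $\rho\ge0$ by

$$\mathcal S_f(\rho)=\mathbb E\min_\theta\Big\{f(\theta)-f(\theta^*)+\frac{\|\theta^*+\rho Z-\theta\|^2}{\alpha T}\Big\}.$$

This is a relaxed form of the random-ray measurement of Indri et al. (2023). We take a random step away from the minimizer and may then walk back at a quadratic price. A wide minimum has small sharpness.

**Theorem 2** *In the setting of Theorem 1, let $r=\alpha\sigma\sqrt T$. Then*

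$$\frac{R^2}{\alpha T}+\mathcal S_f(r/2)\;\lesssim\;B\;\lesssim\;\frac{R^2}{\alpha T}+\mathcal S_f(2r)+\alpha G^2 .$$

The proof is in Appendix B. If $P$ is an orthogonal projection of rank $k$, the choice $\theta=\theta^*+2r(I-P)Z$ gives

$$\mathcal S_f(2r)\le4\alpha\sigma^2k+\mathbb Ef\big(\theta^*+2r(I-P)Z\big)-f(\theta^*).\tag{1}$$

Thus the last iterate pays for $k$ sharp directions and for the average increase of the loss along the others. Earlier dimension-free guarantees assume that gradients have low rank or decaying components, or that the Hessian has small trace, throughout the parameter space (Song et al., 2021; Li et al., 2022; Ma et al., 2022). Inequality (1) uses only the mean loss on one Gaussian cloud around the minimizer.

**Generalization** For the population risk, the relevant wideness is that of the population minimum.

**Theorem 3** *Let the data be i.i.d. and the losses convex and $G$-Lipschitz. Let $\theta^*$ minimize $F$, and put $R=\|\theta_0-\theta^*\|$ and $r=\alpha\sigma\sqrt T$. Then Algorithm 1 satisfies*

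$$\mathbb EF(\theta_T)-F(\theta^*)\;\lesssim\;\frac{R^2}{\alpha T}+\mathcal S_F(2r)+\alpha G^2\Big(\sqrt T+\frac Tn\Big).$$

The proof is in Appendix B. Substituting (1) with $P=I$ into Theorems 1–3 gives the minimax rates.

**Corollary 1** *Under the respective assumptions of Theorems 1 and 3:*

1. *If $T/\log(2T)\ge G^2/(s^2d)$ and $\alpha=R/(Ts\sqrt d)$, then $\mathbb Ef(\theta_T)-\min f\lesssim Rs\sqrt d$.*
2. *If $T\ge n^2$ and $\alpha=R/\big(T\sqrt{s^2d+G^2/n}\big)$, then $\mathbb EF(\theta_T)-\min F\lesssim Rs\sqrt d+RG/\sqrt n$.*

*If all gradients lie in a common subspace of dimension $k\ge1$, both statements hold with $k$ in place of $d$.*

The classical bound for DP-SWA reaches the first rate at $T=G^2/(s^2d)$. The last iterate needs at most logarithmically more steps, and no larger privacy budget, to reach the same rate.

**Constrained problems** Bassily et al. (2014) project after every step and use learning rates proportional to $1/\sqrt t$. Our argument covers this variant on well-rounded domains.

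**Theorem 4** *Let the losses be convex and $G$-Lipschitz on $\mathbb R^d$. Let $\mathcal K\ni\theta_0$ be a compact convex set of diameter $R$ that contains a ball of radius $R/\kappa$, so that $\kappa\ge2$. Consider the update $\theta_{t+1}=\Pi_{\mathcal K}(\theta_t-\alpha_tg_t+\alpha_t\sigma Z_t)$ with*

$$\alpha_t=\frac{R}{\sqrt{T(\sigma^2d+G^2)}}\qquad\text{or}\qquad\alpha_t=\frac{R}{\sqrt{(t+1)(\sigma^2d+G^2)}}.$$

*If $s\sqrt d\le G$ and $T/\log^3(2T)\ge\kappa^2G^2/(s^2d)$, then*

$$\mathbb Ef(\theta_T)-\min_{\mathcal K}f\;\lesssim\;Rs\sqrt d\,\log\kappa .$$

The proof is in Appendix C. A Euclidean ball has $\kappa=2$, so there the last iterate matches the rate of suffix averaging.

## 4 A problem on which averaging wins

The loss of the averaged weights can be much smaller than $B$. Izmailov et al. (2018) suggest that iterates travel on the boundary of a wide basin, while their average lies in its interior. We show that this effect can remove the entire cost of privacy, even when the competing run has a tuned schedule.

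We compare DP-SWA with full-batch runs of any length $T'$ that use predetermined learning rates $\alpha_t$, noise scales $\sigma_t$, and per-example clipping norms $G_t$. The privacy guarantee of such a trajectory is determined by $\sum_tG_t^2/\sigma_t^2$ (Dong et al., 2022). We call the run *equally private* if this sum is at most $G^2/s^2$, its value for Algorithm 1.

**Theorem 5** *Let $G=5$, $s\sqrt d\le1/5$ and $\sigma^2d\ge27$. There is a distribution over convex, $5$-Lipschitz, $2$-smooth losses, with a population minimizer at distance $3$ from $\theta_0$, for which the following hold.*

1. *Full-batch DP-SWA with $\alpha=18/(9+\sigma^2d)\le1/2$ satisfies $F(\bar\theta_T)=\min F$ with probability at least $1-3Te^{-d/23}$.*
2. *For every equally private full-batch run with all $\alpha_t\le1/2$, with probability at least $\frac12-(T'+1)^2e^{-d/16}$,*
$$\min_{t\le T'}F(\theta_t)-\min F\ge s\sqrt d/1000 .$$

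The proof is in Appendix D. The lower bound has the order of the worst-case privacy cost, and it applies even if an oracle selects the best checkpoint.

## 5 Conclusion

For convex Lipschitz losses, we showed that (i) the last iterate of unconstrained DP-SGD inherits the regret bound of DP-SWA on every instance, up to a constant and a discretization term; (ii) this bound measures the wideness of the minimum; and (iii) averaging does not improve the minimax rates of sufficiently long runs, although it can eliminate the excess risk on particular problems. Our upper bounds hold in expectation, and we have not optimized their constants. It remains open whether the dependence on $\kappa$ in Theorem 4 is necessary and whether Theorem 5 extends to learning rates above the inverse smoothness. Non-convex losses are outside the scope of our proofs.

## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

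L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879, 2026a.

G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026b.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

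S. Daneri and G. Savaré. Eulerian calculus for the displacement convexity in the Wasserstein distance. *SIAM J. Math. Anal.*, 2008.

S. De, L. Berrada, J. Hayes, S. L. Smith, and B. Balle. Unlocking high-accuracy differentially private image classification through scale. arXiv:2204.13650, 2022.

A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.

A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

A. Ganesh, A. Thakurta, and J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. *COLT*, 2023.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

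N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

P. Indri, T. Drucks, and T. Gärtner. Can stochastic weight averaging improve generalization in private learning? Workshop paper, 2023.

P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov, and A. G. Wilson. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, and A. Thakurta. When does differentially private learning not suffer in high dimensions? *NeurIPS*, 2022.

D. Liu and Z. Lu. Lower bounds for differentially private ERM: Unconstrained and non-Euclidean. arXiv:2105.13637, 2021.

Y.-A. Ma, T. V. Marinov, and T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.

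*Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes.* arXiv:2612.11644, 2026.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

V. Shejwalkar, A. Ganesh, R. Mathews, O. Thakkar, and A. Thakurta. Recycling scraps: Improving private learning by leveraging intermediate checkpoints. arXiv:2210.01864, 2022.

S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 1979.

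M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## A Additional preliminaries and proof of Theorem 1

### A.1 The noise step

For square-integrable random vectors, let $W(X,Y)$ be the 2-Wasserstein distance between their laws. Let $\mathrm{Ent}(X)$ be the relative entropy of the law of $X$ with respect to $\mathcal N(0,I_d)$.

We use the evolution variational inequality of the Ornstein–Uhlenbeck semigroup (Ambrosio et al., 2008, Section 11.2), in the integrated form of Daneri & Savaré (2008, Proposition 3.1). If $h>0$, $X_h=e^{-h}X+\sqrt{1-e^{-2h}}\,Z$ with $Z$ independent of $X$, and $\mathrm{Ent}(\zeta)<\infty$, then

$$e^hW^2(X_h,\zeta)-W^2(X,\zeta)\le2(e^h-1)\big(\mathrm{Ent}(\zeta)-\mathrm{Ent}(X_h)\big).\tag{2}$$

### A.2 A general last-iterate inequality

Let $f:\mathbb R^d\to\mathbb R$ be convex, and suppose $0<\alpha_t\le\alpha_{t-1}\le(1+1/T)\alpha_t$ for $1\le t\le T$. Let $x_t,x_t^+$, for $0\le t\le T$, be square-integrable random vectors with $f(x_t)$ integrable and

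$$x_{t+1}=x_t^++\alpha_t\sigma Z_t,\qquad Z_t\text{ independent of }x_t^+ .$$

Suppose there are integrable functions $e_t\ge0$ of $x_t$ such that, almost surely, for all $z\in\mathbb R^d$,

$$\mathbb E\big[\|x_t^+-z\|^2\mid x_t\big]\le\|x_t-z\|^2+2\alpha_t\big(f(z)-f(x_t)+e_t\big).\tag{3}$$

Fix $u\in\mathbb R^d$. Write $\bar e_t=\mathbb Ee_t$ and $N_t=\sigma\sum_{i<t}\alpha_iZ_i$, and define

$$\Delta_t=\mathbb Ef(x_t)-f(u),\qquad q_t=\frac{\mathbb E\|x_t-u\|^2-\mathbb E\|x_t^+-u\|^2}{2\alpha_t}+\bar e_t,$$

$$m_t=\max\{|\Delta_t|,|q_t|\},\qquad\Gamma=\max_{0\le t\le T}\mathbb E\|x_t-N_t-u\|^2 .$$

Taking $z=u$ in (3) gives $q_t\ge\Delta_t$. Hence, for any $\beta\ge0$,

$$\Delta_t\ge-\beta\quad\Longrightarrow\quad m_t\le q_t+2\beta.\tag{4}$$

**Proposition 1** *Under these assumptions,*

$$\Delta_T\;\lesssim\;\frac1T\sum_{t=0}^Tm_t+\frac{\Gamma}{\alpha_TT}+\sum_{t=0}^T\frac{\bar e_t}{T-t+1}.$$

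*Proof.* Translate so that $u=0$ and $f(0)=0$. The claim is immediate if $T<16$ or $\Delta_T\le0$, so assume otherwise. Put

$$\omega_t^2=\sigma^2\sum_{i<t}\alpha_i^2,\qquad\tau=\frac{\sigma^2\alpha_T}2,\qquad K_t=\tau\,\mathrm{Ent}(x_t/\omega_t),\qquad E_t=\Delta_t+K_t .$$

For $t\ge1$, the quantity $K_t$ is finite, because $x_t$ is a Gaussian convolution with finite second moment.

*Step 1: one iteration.* Fix a law $\zeta$ with finite $\mathrm{Ent}(\zeta)$, and let

$$A_t=\frac{W^2(x_t,\omega_t\zeta)}{\omega_t},\qquad A_t^+=\frac{W^2(x_t^+,\omega_t\zeta)}{\omega_t},\qquad w_t=\frac{2(\omega_t-\omega_{t-1})}\tau,\qquad b_t=\frac{2\alpha_t}{\omega_t}.$$

For $t\ge2$, apply (2) with $X=x_{t-1}^+/\omega_{t-1}$ and $e^h=\omega_t/\omega_{t-1}$. Then $X_h$ has the law of $x_t/\omega_t$. Multiplying by $\omega_{t-1}$ gives

$$A_t-A_{t-1}^+\le w_t\big(\tau\,\mathrm{Ent}(\zeta)-K_t\big).\tag{5}$$

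Next write $\omega_t\zeta=cY$ with $c>0$. Couple $cY$ optimally with $x_t$, and draw $x_t^+$ conditionally independently of $Y$ given $x_t$. Applying (3) to the identity

$$\|x_t^+-cY\|^2-\|x_t-cY\|^2=c\big(\|x_t^+-Y\|^2-\|x_t-Y\|^2\big)+(c-1)\big(\|x_t\|^2-\|x_t^+\|^2\big)$$

yields

$$A_t^+-A_t\le b_t\big[c\,(\mathbb Ef(Y)-\Delta_t)+(c-1)q_t+\bar e_t\big].\tag{6}$$

*Step 2: the weights.* All learning rates lie in $[\alpha_T,e\alpha_T]$, and $\omega_t^2/t$ is non-increasing. Moreover,

$$w_t=\frac{4\alpha_{t-1}^2}{\alpha_T(\omega_t+\omega_{t-1})},\qquad\frac{b_t}{w_t}=\frac{\alpha_T}{\alpha_{t-1}}\cdot\frac{\alpha_t}{\alpha_{t-1}}\cdot\frac{\omega_t+\omega_{t-1}}{2\omega_t}.$$

The three factors are at most $1$. They are at least $1-(T-t+1)/T$, $1-1/T$ and $1-1/t$, respectively. Thus, for $T/2\le i\le t\le T$,

$$w_t\asymp\frac{\alpha_T}{\omega_T},\qquad0\le1-\frac{b_t}{w_t}\le\frac{4(T-t+1)}T,\qquad1\le\frac{\omega_t}{\omega_i}\le\sqrt{\frac ti}\le1+\frac{t-i}T.\tag{7}$$

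Let $J$ be the largest integer with $2^{J+1}\le T/2$. For $0\le j\le J$, define

$$I_j=\{t:2^j\le T-t+1<2^{j+1}\},\qquad\lambda_j=2^{j+3}/T\le2 .$$

These blocks lie in $(T/2+1,T]$, with $|I_j|=2^j$, $I_0=\{T\}$ and $2^J>T/8$. For $t\in I_j$, put $\Psi_t=E_t+\lambda_j|\Delta_t|$, and let $M_j=\min_{t\in I_j}\Psi_t$.

*Step 3: passing from one block to the next.* Fix $1\le j\le J$, and let $i\in I_j$ attain $M_j$. Take $\zeta$ with the law of $x_i/\omega_i$. Then $A_i=0$, and (6) with $c=1$ gives $A_i^+\le w_i\bar e_i$.

For $t>i$ in $I_j\cup I_{j-1}$, use (6) with $c=\omega_t/\omega_i$ and with $Y$ distributed as $x_i$. By (7), we have $|cb_t-w_t|\le\lambda_jw_t$ and $0\le(c-1)b_t\le\lambda_jw_t$. Adding (5) and (6) gives

$$\begin{aligned}A_t^+-A_{t-1}^+&\le w_t\big[E_i-E_t+\lambda_j(|\Delta_i|+|\Delta_t|+|q_t|)+\bar e_t\big]\\&\le w_t\big[\Psi_i-\Psi_t+3\lambda_jm_t+\bar e_t\big].\end{aligned}$$

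Sum over these $t$ and use $A_t^+\ge0$. The difference $\Psi_i-\Psi_t$ is at most $0$ on $I_j$ and at most $M_j-M_{j-1}$ on $I_{j-1}$. Therefore

$$(M_{j-1}-M_j)\sum_{t\in I_{j-1}}w_t\le\sum_{t\in I_j\cup I_{j-1}}w_t\,(3\lambda_jm_t+\bar e_t).$$

The weights are comparable, $\lambda_j/2^j=8/T$, and $2^j\asymp T-t+1$ on these blocks. Each $t$ occurs for at most two values of $j$. Dividing and summing over $j$ gives

$$M_0-M_J\lesssim\frac1T\sum_{t=0}^Tm_t+\sum_{t=0}^T\frac{\bar e_t}{T-t+1}.\tag{8}$$

*Step 4: the last iterate as a comparator.* Now take $\zeta$ with the law of $x_T/\omega_T$. For $t\in I_J$ we have $T-t\ge T/16$, so $\omega_t/\omega_T\le1-c_1$ for a universal $c_1>0$. Convexity and $f(0)=0$ give

$$\mathbb Ef(\omega_t\zeta)\le(\omega_t/\omega_T)\Delta_T\le(1-c_1)\Delta_T .$$

Add (5) and (6) with $c=1$. Using $0\le b_t\le w_t$, $E_T\le M_0$ and $E_t\ge M_J-2|\Delta_t|$, we obtain

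$$\begin{aligned}A_t^+-A_{t-1}^+&\le w_t\big[E_T-c_1\Delta_T-E_t+|\Delta_t|+\bar e_t\big]\\&\le w_t\big[M_0-M_J-c_1\Delta_T+3m_t+\bar e_t\big].\end{aligned}$$

Let $t_0=\min I_J-1$. Both $N_{t_0}/\omega_{t_0}$ and $N_T/\omega_T$ are standard Gaussian, and $x_{t_0}^+-N_{t_0}=x_{t_0+1}-N_{t_0+1}$. The triangle inequality for $W$ gives $A_{t_0}^+\le4\Gamma/\omega_{t_0}\lesssim\Gamma/\omega_T$.

Sum the last display over $I_J$ and divide by $\sum_{t\in I_J}w_t\asymp\alpha_TT/\omega_T$:

$$c_1\Delta_T-(M_0-M_J)\lesssim\frac\Gamma{\alpha_TT}+\frac1T\sum_{t\in I_J}(m_t+\bar e_t).$$

Together with (8), this proves the proposition. ∎

### A.3 Proof of Theorem 1

Algorithm 1 satisfies (3) with $x_t=\theta_t$, $x_t^+=\theta_t-\alpha g_t$ and $e_t=\frac\alpha2\mathbb E[\|g_t\|^2\mid\theta_t]\le2\alpha G^2$. With this choice, $q_t=\mathbb E\langle g_t,\theta_t-u\rangle$. For $0\le t\le T+1$, put

$$V_t=\sum_{i<t}g_i,\qquad Q_t=\sum_{i<t}q_i,\qquad\Gamma_t=\mathbb E\|\theta_0-u-\alpha V_t\|^2 .$$

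Since $\theta_t=\theta_0+N_t-\alpha V_t$, we have $\Gamma=\max_{t\le T}\Gamma_t$. The supremum in the definition of $\mathrm{Reg}_t$ equals $\sum_{i<t}\langle g_i,\theta_i-\theta_0\rangle+\frac\alpha2\|V_t\|^2$. Expanding $\Gamma_t$ gives, for every $u$,

$$Q_t+\frac{\Gamma_t}{2\alpha}=\frac{\|\theta_0-u\|^2}{2\alpha}+\mathrm{Reg}_t.\tag{9}$$

Take $u=\theta^*$. Then $0\le\Delta_t\le q_t$, so $m_t=q_t$ and both terms on the left of (9) are non-negative. Hence $\sum_{t\le T}m_t\le TB$ and $\Gamma\le2\alpha TB$. Proposition 1 completes the proof. ∎

## B Proofs of Theorems 2 and 3

We keep the notation of Appendix A.3.

**Lemma 1** *Fix $u$ and let $R=\|\theta_0-u\|$. Let $X$ be a square-integrable function of $N_T$, and put $H=u+2N_T-X$. For $0\le t\le T+1$,*

$$Q_t+\frac{\Gamma_t}{2\alpha}+\sum_{i<t}\Delta_i\le\frac{3R^2}{2\alpha}+t\big(\mathbb Ef(X)-f(u)\big)+\frac{\mathbb E\|H\|^2}\alpha+4\alpha G^2t .$$

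*Proof.* Substitute $\theta_i-\theta_0=N_i-\alpha V_i$ into the expression for $\mathrm{Reg}_t$ above. This gives

$$\mathrm{Reg}_t=\sum_{i<t}\mathbb E\Big[\langle g_i,N_i\rangle+\frac\alpha2\|g_i\|^2\Big].$$

For $i\le T$, the vector $N_T-N_i$ is centered and independent of $g_i$. The batch $\xi_i$ is independent of $(\theta_i,X)$, so $\mathbb E[g_i\mid\theta_i,X]\in\partial f(\theta_i)$. Therefore

$$2\,\mathbb E\langle g_i,N_i\rangle=\mathbb E\langle g_i,(X-\theta_i)+(\theta_i-u)+H\rangle\le\mathbb Ef(X)-f(u)-\Delta_i+q_i+\mathbb E\langle g_i,H\rangle .$$

Writing $\alpha V_t=(\theta_0-u)-(\theta_0-u-\alpha V_t)$ and using Young's inequality gives

$$\mathbb E\langle V_t,H\rangle\le\frac{R^2+\Gamma_t}{2\alpha}+\frac{\mathbb E\|H\|^2}\alpha .$$

Insert these estimates into twice (9) and rearrange. ∎

**Proof of Theorem 2** Let $u=\theta^*$, and let $X$ minimize $f(\theta)+\|u+2N_T-\theta\|^2/(\alpha T)$. This $X$ is a Lipschitz function of $N_T\sim\mathcal N(0,r^2I_d)$. The terms $\Delta_i$ and $\mathbb Ef(X)-f(u)$ are non-negative, and $t\le2T$. Lemma 1 and (9) therefore give the upper bound.

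For the lower bound, let $\tilde\theta$ and $\tilde N$ be the averages of $\theta_t$ and $N_t$ over $0\le t\le T$. Then $\tilde N\sim\mathcal N(0,\rho^2I_d)$ with $\rho^2=r^2\frac{2T+1}{6(T+1)}\ge r^2/4$. The formula for $\mathcal S_f$ is convex and even in its argument, so $\mathcal S_f$ is non-decreasing on $[0,\infty)$. Choosing $\theta=\tilde\theta$ in that formula and using Jensen's inequality,

$$\mathcal S_f(r/2)\le\mathbb Ef(\tilde\theta)-f(u)+\frac{\mathbb E\|u+\tilde N-\tilde\theta\|^2}{\alpha T}\le\frac{Q_{T+1}}{T+1}+\frac\Gamma{\alpha T}\le3B .$$

Finally, $\mathrm{Reg}_0=0$ gives $R^2/(2\alpha T)\le B$. ∎

**Proof of Theorem 3** Let $u=\theta^*$, and let $X$ minimize $F(\theta)+\|u+2N_T-\theta\|^2/(\alpha T)$. Neither depends on the data. Condition on $D$ and put

$$h=\frac{\mathbb E\|H\|^2}{\alpha T},\qquad\gamma=\max_\theta\Big\{f(u)-f(\theta)-\frac{\|\theta-u\|^2}{8\alpha T}\Big\}\ge0 .$$

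By Jensen's inequality, every integrable $Y$ satisfies

$$\mathbb Ef(Y)-f(u)\ge-\gamma-\frac{\|\mathbb EY-u\|^2}{8\alpha T}.$$

Taking $Y=\theta_t$ gives $\Delta_t\ge-\beta$, where $\beta=\gamma+\Gamma/(8\alpha T)$. Taking $Y=X$, for which $\mathbb EX-u=-\mathbb EH$, shows that $a=\mathbb Ef(X)-f(u)+\gamma+h$ is non-negative.

Let $\Lambda=R^2/(\alpha T)+\alpha G^2+a+h+\gamma$. The right side of Lemma 1 is at most $CT\Lambda$ for a universal $C$. Since $q_i\ge\Delta_i\ge-\beta$, the lemma gives

$$\frac\Gamma{2\alpha T}\le C\Lambda+2\beta=C\Lambda+2\gamma+\frac\Gamma{4\alpha T}.$$

Thus $\Gamma/(\alpha T)\lesssim\Lambda$ and $\beta\lesssim\Lambda$. Lemma 1 at $t=T+1$ and (4) then give $\sum_tm_t\lesssim T\Lambda$. By Proposition 1,

$$\mathbb E[f(\theta_T)\mid D]-f(u)\lesssim\Lambda+\alpha G^2\log(2T).\tag{10}$$

We now average over $D$. The maximizer $\hat\theta$ in the definition of $\gamma$ minimizes a regularized empirical risk that is $1/(4\alpha T)$-strongly convex. Replacing one example moves it by at most $8\alpha TG/n$. Stability implies generalization in expectation (Bousquet & Elisseeff, 2002), so

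$$\mathbb E\gamma\le F(u)-\mathbb EF(\hat\theta)+\frac{8\alpha TG^2}n\le\frac{8\alpha TG^2}n .$$

It follows that $\mathbb E\Lambda\lesssim R^2/(\alpha T)+\mathcal S_F(2r)+\alpha G^2(1+T/n)$.

It remains to pass from $f(\theta_T)$ to $F(\theta_T)$, for which we follow Bassily et al. (2020). Run the algorithm with the same batches and noise on two datasets that differ in one example, and let $v_t^2=\mathbb E\|\theta_t-\theta_t'\|^2$. Monotonicity of the subgradients of the shared examples gives

$$v_{t+1}^2\le v_t^2+16\alpha^2G^2+4\alpha Gv_t/n .$$

Summing and solving for the maximum yields $\max_{t\le T}v_t\le4\alpha G(\sqrt T+T/n)$. Hence $\mathbb E[F(\theta_T)-f(\theta_T)]\le4\alpha G^2(\sqrt T+T/n)$. Combine this with (10), $\mathbb Ef(u)=F(u)$ and $\log(2T)\lesssim\sqrt T$. ∎

## C Proof of Theorem 4

The assumptions state that $\kappa^2\log^3(2T)\le\sigma^2d/G^2\le T$. We apply Proposition 1 on the time interval $[T_0,T]$, where $T_0=\lceil T/2\rceil$. Both schedules satisfy its condition with horizon $T-T_0$. On this interval, $\alpha_t\asymp\alpha:=\alpha_T$. Put $\nu^2=\alpha^2\sigma^2d\asymp R^2/T$.

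**Reduction to Proposition 1** Let $x_{T_0}=\theta_{T_0}$, $x_t^+=\theta_t-\alpha_tg_t$ and $x_{t+1}=x_t^++\alpha_t\sigma Z_t$. Thus $\theta_t=\Pi_{\mathcal K}x_t$. Define

$$p_t=x_t-\theta_t,\qquad\tilde f=f+\frac{\mathrm{dist}(\cdot,\mathcal K)^2}{2\alpha}.$$

The convex function $\frac12\mathrm{dist}(\cdot,\mathcal K)^2$ has gradient $p_t$ at $x_t$. It follows that $\|\theta_t-z\|^2\le\|x_t-z\|^2+\mathrm{dist}(z,\mathcal K)^2$ for all $z$. Since $\alpha_t\ge\alpha$ and $|f(x_t)-f(\theta_t)|\le G\|p_t\|$, condition (3) holds for $\tilde f$ with

$$e_t=2\alpha_tG^2+G\|p_t\|+\frac{\|p_t\|^2}{2\alpha}\lesssim\alpha G^2+\frac{\|p_t\|^2}\alpha .$$

Let $u$ minimize $f$ on $\mathcal K$. We have $\tilde f(x_t)\ge f(\theta_t)-\alpha G^2/2$, so (4) applies with $\beta=\alpha G^2/2$. Hence $m_t\le(\alpha_t/\alpha)(q_t+2\beta)$. The second moments in $\sum_t\alpha_tq_t$ telescope, because $\mathbb E\|x_{t+1}-u\|^2=\mathbb E\|x_t^+-u\|^2+\alpha_t^2\sigma^2d$. This gives $\sum_tm_t\lesssim R^2/\alpha+\sum_t\bar e_t$. Also $\Gamma\lesssim R^2+T\nu^2\lesssim R^2$. Proposition 1 yields

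$$\mathbb Ef(\theta_T)-f(u)\lesssim\frac{\nu^2}\alpha+\alpha G^2\log(2T)+\frac1\alpha\sum_{t=T_0+1}^T\frac{\mathbb E\|p_t\|^2}{T-t+1}.\tag{11}$$

**The size of the projections** We adapt the interior-ball argument of Tanaka (1979). Let $k_0=\lfloor\sigma^2d/G^2\rfloor$. Consider $k\le k_0$ consecutive steps starting at time $i\ge T_0$, and put $h=\sqrt{k/T}\le1$. Let $o$ be the center of the ball inside $\mathcal K$, and let $z=\theta_i+h(o-\theta_i)$.

Then $\|z-\theta_i\|\le hR$, and $\mathcal K$ contains the ball of radius $hR/\kappa$ around $z$. Since $p_t$ is an outer normal at $\theta_t$, we have $\langle p_t,\theta_t-z\rangle\ge(hR/\kappa)\|p_t\|$. With $v^2=\max_{i\le t\le i+k}\mathbb E\|\theta_t-z\|^2$, it follows that

$$\mathbb E\|\theta_{t+1}-z\|^2+\frac{2hR}\kappa\mathbb E\|p_{t+1}\|\le\mathbb E\|x_{t+1}-z\|^2\le\mathbb E\|\theta_t-z\|^2+C(\alpha Gv+\nu^2).$$

We have $k\nu^2\lesssim h^2R^2$ and $k\alpha G\le\sqrt k\,\nu\lesssim hR$. Summing first gives $v\lesssim hR$, and then

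$$\sum_{t=i+1}^{i+k}\mathbb E\|p_t\|\lesssim\kappa hR\lesssim\kappa\nu\sqrt k .$$

Moreover, $\|p_{t+1}\|\le\|x_{t+1}-\theta_t\|$ gives $\mathbb E\|p_{t+1}\|^4\lesssim\nu^4$. Split any interval $I$ of at most $2^j$ times into windows of length at most $k_0$. Hölder's inequality between the first and fourth moments yields

$$2^{-j}\sum_{t\in I}\mathbb E\|p_t\|^2\lesssim\nu^2\min\Big\{1,\Big(\frac{\kappa^2}{\min\{2^j,k_0\}}\Big)^{1/3}\Big\}.$$

Summing over dyadic blocks, the sum in (11) is at most a constant times

$$\nu^2\big[\log\kappa+(\kappa^2/k_0)^{1/3}\log(2T)\big]\lesssim\nu^2\log\kappa .$$

Finally, $\alpha G^2\log(2T)\lesssim\nu^2/\alpha\asymp Rs\sqrt d$. ∎

## D Proof of Theorem 5

Put $a=s\sqrt d$. For $h\in\{\frac12,1\}$, define $\varphi_h$ on $[0,\infty)$ by

$$\varphi_h(0)=0,\qquad\varphi_h'(\rho)=\min\{2(\rho-h)_+,\ \rho,\ 5\}.$$

The loss $\ell(\theta;(z,h))=\varphi_h(\|\theta-z\|)$ is convex, $5$-Lipschitz and $2$-smooth. Every example has $z=\theta^*$, where $\theta^*$ is any point at distance $3$ from $\theta_0$. It has $h=\frac12$ with probability $p=a/40$ and $h=1$ otherwise.

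Translate so that $\theta^*=0$. Then $F\ge0$, and $F=0$ on the ball of radius $\frac12$. If $\|\theta\|^2\ge\frac12$, then

$$F(\theta)\ge p\big(\tfrac1{\sqrt2}-\tfrac12\big)^2\ge a/1000.\tag{12}$$

**The average** We may assume $d\ge16$, since the claim is vacuous otherwise. On the shell $2\le\|\theta\|\le5$, every loss has gradient $\theta$. Consider the process $x_{t+1}=(1-\alpha)x_t+\alpha\sigma Z_t$ with $x_0=\theta_0$.

Our choice of $\alpha$ gives $\mathbb E\|x_t\|^2=9$ for all $t$, so $x_t$ is Gaussian with covariance at most $(9/d)I_d$. The Gaussian Poincaré inequality gives $\mathbb E\|x_t\|\in[2.9,3]$. By Gaussian concentration, $x_t$ lies outside the shell with probability at most $2e^{-d/23}$.

If every $x_t$ lies in the shell, then $\theta_t=x_t$ throughout. Summing the updates, as in Polyak & Juditsky (1992), gives

$$\bar\theta_T=\frac{x_0-x_T}{\alpha T}+\frac\sigma T\sum_{t<T}Z_t .$$

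The first term has norm at most $8/(\alpha T)\le a^2$. The second has norm at most $2a$, except with probability $e^{-d/2}$. Since $a^2+2a<\frac12$, the first claim follows.

**The iterates** By Markov's inequality, with probability at least $\frac12$, the fraction $\hat p$ of examples with $h=\frac12$ is at most $a/20$. Condition on such a dataset.

At a point of norm $\rho$, the mean clipped gradient is radial. Because $0\le\varphi_{1/2}'-\varphi_1'\le1$, its length is at most $2(\rho-1)_++\gamma_t$, where $\gamma_t=\hat p\min\{1,G_t\}$. Let $y_t$ be the point after the gradient step and before the noise, and let $\psi(\theta)=\min\{\|\theta\|^2,1\}$. Since $\alpha_t\le\frac12$,

$$\|y_t\|\ge\min\{\|\theta_t\|,1\}-\alpha_t\gamma_t,\qquad\text{so}\qquad\psi(y_t)\ge\psi(\theta_t)-2\alpha_t\gamma_t .$$

Put $\lambda=d/4$ and $\chi_t=\alpha_t^2\sigma_t^2d/2$. A Gaussian integral and the inequality $\chi/(1+\chi)\le\log(1+\chi)$ give

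$$\mathbb E\big[e^{-\lambda\|\theta_{t+1}\|^2}\mid y_t\big]=(1+\chi_t)^{-2\lambda}e^{-\lambda\|y_t\|^2/(1+\chi_t)}\le(1+\chi_t)^{-\lambda}e^{-\lambda\psi(y_t)} .$$

We also have

$$2\alpha_t\gamma_t-\log(1+\chi_t)\le\frac{4\gamma_t^2}{\sigma_t^2d}.$$

For $\chi_t\le1$, this follows from $\log(1+\chi_t)\ge\chi_t/2$ by maximizing over $\alpha_t$. For $\chi_t>1$, the left side is negative. Therefore

$$\mathbb Ee^{-\lambda\psi(\theta_{t+1})}\le e^{-\lambda}+\exp\Big(\frac{4\lambda\gamma_t^2}{\sigma_t^2d}\Big)\,\mathbb Ee^{-\lambda\psi(\theta_t)} .$$

The privacy constraint gives $\sum_t4\gamma_t^2/(\sigma_t^2d)\le100\hat p^2/a^2\le\frac14$. Since $\psi(\theta_0)=1$, we obtain $\mathbb Ee^{-\lambda\psi(\theta_t)}\le(t+1)e^{-3\lambda/4}$. By Markov's inequality,

$$\mathbb P\big(\|\theta_t\|^2\le\tfrac12\big)\le(t+1)e^{-d/16}.$$

A union bound over $t\le T'$ and (12) prove the second claim. ∎
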